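# Greedy box splitting from a random start: fractal success sets, a second sharp threshold and delayed failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy sign-based box splitting with contraction $\beta$ converges on a quadratic from every admissible start exactly when the row defect of the Hessian is at most $2\beta-1$. We ask how large the set of successful starts is beyond this threshold. Apart from ties, it either contains an open set or has dimension less than $n$. For Gaussian Hessians, and for a deterministic class containing them, there is a second threshold, $\beta(2\beta-1)/(1-\beta)$. Below it, all but an exponentially small fraction of starts converge. Above it, for $\beta<1/\sqrt2$, almost every start fails. For larger $\beta$, almost every start fails above some finite defect. When $\beta>1/2$ and the defect is bounded, a typical run nevertheless retains the minimiser for exponentially many steps.

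**Keywords:** Sign-based optimisation · Box localisation · Random starts · Random matrices · Piecewise expanding maps

## 1 Introduction

A method that can fail need not fail often. We examine this gap for the greedy box splitting of Anikin, Gornov, Zarodnyuk and Gasnikov [1]. With contraction $1/2\le\beta<1$ and aspect $w>0$, its $k$-th box has half-sizes $\beta^kr_0w$, and its centres satisfy
$$
c_{k+1}=c_k-(1-\beta)\beta^kr_0\,w\odot s_k,\qquad s_k=\operatorname{sgn}\nabla f(c_k).
$$
Let $f(x)=\frac12(x-x^*)^\top H(x-x^*)$ with $H$ positive definite. It is proved in [1] that the centres converge to $x^*$ from every box containing it, under every tie rule, if and only if
$$
\theta_w(H):=\max_i\frac{\sum_{j\ne i}|H_{ij}|w_j}{H_{ii}w_i}\le2\beta-1. \tag{1}
$$
The failing start in that proof is aligned with an entire row of $H$, and a random start rarely resembles it. Our question is *how large the set of convergent starts is when (1) fails*.

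### 1.1 A two-dimensional example

Take $H=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$, $\beta=1/2$ and $w=\mathbf 1$, for which [1] exhibits one failing start. The vector $y_k=2^kH(c_k-x^*)/r_0$ obeys
$$
y_{k+1}=2y_k-H\operatorname{sgn}y_k .
$$
In a convergent run it stays in the parallelogram $H[-1,1]^2$. Otherwise it is unbounded.

Ten unit lattice squares meet the interior of this parallelogram. Those with lower left corners $(0,-1),(0,1),(1,1)$ are of type I, and those with corners $(0,0),(1,2)$ are of type II. Their reflections in the origin have the same types.

A square of type I maps onto $\pm([0,2]\times[-1,1])$, which contains one square of each type. A square of type II maps onto $\pm([0,2]\times[1,3])$, which contains two of type I and one of type II.

For a non-overlapping graph-directed construction with all ratios $1/2$, the Hausdorff dimension is the binary logarithm of the spectral radius of the incidence matrix [2]. Here that radius is the one of $\left(\begin{smallmatrix}1&1\\2&1\end{smallmatrix}\right)$. The successful starts therefore form a set of dimension
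$$
\log_2(1+\sqrt2)\approx1.27 .
$$
Ties and square boundaries affect only countably many lines. Thus almost every start fails.

### 1.2 Results and their range of validity

Overlapping children give a richer picture. Consider the ensemble of [1],
$$
H=I+\frac{\sigma}{\sqrt n}W,\qquad w=\mathbf 1,\qquad \tau=\sigma\sqrt{2n/\pi}, \tag{2}
$$
where $W$ is a Gaussian orthogonal ensemble matrix with off-diagonal variance $1$. Its defect is asymptotic to $\tau$. Define
$$
\tau_c(\beta)=\frac{\beta(2\beta-1)}{1-\beta}. \tag{3}
$$
For fixed $\tau$ and $1/2<\beta<1/\sqrt2$, the following holds with probability tending to one over $H$.

| Defect | Starts that converge to $x^*$ |
|---|---|
| $\tau<2\beta-1$ | All, by [1] |
| $2\beta-1<\tau<\tau_c$ | Not all, but a fraction at least $1-e^{-cn}$ |
| $\tau>\tau_c$ | A null set, although a fraction at least $1-e^{-cn}$ retains $x^*$ for $e^{cn}$ steps |

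At $\beta=2/3$, for example, a random start doubles the admissible defect from $1/3$ to $2/3$.

For $\beta\ge1/\sqrt2$ the answer is less complete. Convergence below $\tau_c$ and the exponential delay still hold, and $\tau_c$ is the exact worst-case threshold for starts in a smaller concentric box. Almost-everywhere failure is proved only above a finite constant that we do not identify. All statements concern exact arithmetic.

### 1.3 Relation to earlier work

The closest work is [1]. It gives the universal certificate for (2), reports finite-budget success frequencies, and leaves a theory of random starts open. We study convergence with no budget, whose threshold turns out to be invisible to any polynomial budget. Finite-time convergence of sign flows is treated in [3]. Geometric step schedules calibrated to curvature and the initial gap appear in [4]. Here $\beta$ is fixed and the initial box need only contain the target.

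After rescaling, the iteration is a piecewise affine expanding map. Our counting argument is a version of the Lasota–Yorke inequality [5], and related multidimensional results on invariant densities are due to Saussol [6] and Tsujii [7]. The control of short intervals follows the idea of growth lemmas [8]. The covering and renormalisation properties of tent maps that we use are classical [9].

Keller and Liverani [10] treat coupled maps in which every coordinate is only slightly perturbed. In our setting a single coordinate can receive a perturbation of order one, and this determines (3). Very long transients in coupled maps were observed by Crutchfield and Kaneko [11]. The nearest rigorous analogue of our delay theorem is the mean-field description over exponentially long times obtained by Pereira, van Strien and Tanzi [12] for networks of smooth expanding maps.

Section 2 treats arbitrary quadratics. Section 3 gives the delay and the second threshold, and Sect. 4 applies them to (2). The longer proofs are collected after the references.

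## 2 Rescaled geometry and the success set

### 2.1 Notation

Put $h=1-\beta$, $a=h/\beta$, $Q=[-1,1]^n$ and
$$
v_{k,i}=\frac{c_{k,i}-x_i^*}{\beta^kr_0w_i},\qquad
B_{ij}=\frac{H_{ij}w_j}{H_{ii}w_i}\ \ (i\ne j),\qquad B_{ii}=0 .
$$
The matrix $G=I+B$ is invertible, and $g_k=Gv_k$ has the signs of $\nabla f(c_k)$. The iteration becomes
$$
v_{k+1}=\frac{v_k-hs_k}{\beta},\qquad g_{k+1}=\frac{g_k-hs_k-hBs_k}{\beta}. \tag{4}
$$
A *random start* is a uniform $v_0\in Q$. Since $|v_{k+1,i}|-1\ge(|v_{k,i}|-1)/\beta$, three conditions are equivalent: $c_k\to x^*$, all $v_k$ lie in $Q$, and $(v_k)$ is bounded.

A wrong sign in coordinate $j$ requires $|v_{k,j}|\le|(Bv_k)_j|$. Hence
$$
|v_{k+1,j}|\le\beta^{-1}\max\{|v_{k,j}|-h,\ h+|(Bv_k)_j|\}. \tag{5}
$$
In particular, an orbit cannot leave $Q$ at a step with $\|Bv_k\|_\infty\le2\beta-1$.

Call a start *regular* if no $g_{k,j}$ vanishes. The other starts lie in countably many hyperplanes. The *success set* $S$ consists of the regular starts that converge to $x^*$.

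### 2.2 Two alternatives

**Theorem 2.1 (dichotomy).** *For every $H$, $w$ and $\beta$, exactly one of the following holds.*

*(a) The set $S$ contains all regular points of a nonempty open set.*

*(b) The upper box dimension of $S$ is less than $n$, and the probability of retaining $x^*$ for $k$ steps decays exponentially in $k$.*

In the variable $g$, a step cuts along the coordinate hyperplanes and applies a homothety to each piece. The starts sharing a finite sign history therefore form a box. Counting these boxes proves the theorem (Appendix A).

**Corollary 2.2 (zero–one law for halving).** *If $\beta=1/2$, every admissible start converges when $H$ is diagonal, and alternative (b) holds otherwise.*

*Proof.* The diagonal case follows from (1). A successful start satisfies $v_0=\sum_k2^{-k-1}s_k$. For almost every $v_0$ this expansion is unique and its shifts are dense in $Q$. If $B_{ij}\ne0$, then $v_i>0>(Gv)_i$ on a nonempty open subset of $Q$, and any orbit entering that subset leaves $Q$. Thus $S$ is null. ∎

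## 3 Diffuse coupling and the second threshold

Write $\theta=\theta_w(H)$ for the largest absolute row sum of $B$. Let $\underline\theta$ be the smallest absolute row or column sum, and put $\delta=\|B\|_2$. Always $\underline\theta\le\theta\le\delta\sqrt n$. We consider matrices for which these three quantities are comparable. The basic estimate is
$$
\#\{j:|(Bz)_j|>\eta\}\le\delta^2n/\eta^2\qquad(z\in Q). \tag{6}
$$
If $\delta\le C/\sqrt n$, only boundedly many coordinates are appreciably disturbed at any one step.

### 3.1 Failure is slow

**Theorem 3.1 (exponential delay).** *Let $1/2<\beta<1$ and $C,\eta>0$. There is $c>0$ such that, for all large $n$ and whenever $\delta\le C/\sqrt n$, a random start satisfies*
$$
v_k\in Q\quad\text{and}\quad\|Bv_k\|_\infty\le\eta\qquad\text{for all }k\le e^{cn}
$$
*with probability at least $1-e^{-cn}$.*

The defect may be any constant. On this event the limiting weighted error is at most $2r_0\beta^{\lfloor e^{cn}\rfloor}$.

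Given the past signs, $g_k$ has independent coordinates, provided $g_0$ is uniform on a box. Most of them range over intervals that are not too short. A few more steps make their means nearly zero, so the cross terms cancel. Appendix C makes this argument uniform in $k$.

### 3.2 Convergence below the threshold

Without coupling, every coordinate in $(-1,1)$ eventually enters $[-a,a]$ and stays there. Once most coordinates have done so, the largest possible cross term is about $a\theta$. Comparing it with the overlap $2\beta-1$ gives (3).

**Theorem 3.2 (typical convergence).** *Let $1/2<\beta<1$, $C>0$ and $0<\tau<\tau_c(\beta)$. There is $c>0$ such that, for all large $n$, the conditions $\delta\le C/\sqrt n$ and $\theta\le\tau$ imply that a random start converges with probability at least $1-e^{-cn}$.*

**Proposition 3.3 (starts in the core).** *Let $1/2<\beta<1$ and $C,\tau>0$ be fixed, let $\delta\le C/\sqrt n$, and let $n$ be large. If $\theta\le\tau<\tau_c$, every start in $aQ$ converges. If $\theta\ge\tau>\tau_c$, some start in $aQ$ fails. Both statements hold for every tie rule.*

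Thus enlarging the initial box by the factor $\beta/(1-\beta)$ multiplies the universal threshold by the same factor.

### 3.3 Failure above the threshold

**Theorem 3.4 (almost-everywhere failure).** *For every $1/2\le\beta<1$ there is a finite $\tau_+(\beta)$, with*
$$
\tau_+(\beta)=\tau_c(\beta)\qquad\text{for }\beta<1/\sqrt2,
$$
*that has the following property. For all $\tau>\tau_+(\beta)$ and $\Gamma\ge1$ there is $\delta_0>0$ such that*
$$
\underline\theta\ge\tau,\qquad\delta\le\min\{\delta_0,\ \Gamma\underline\theta/\sqrt n\}
$$
*imply alternative (b) of Theorem 2.1.*

Exhibiting a failing start is not enough here, since one must be found inside every open set. If $S$ had positive measure, it would contain the regular points of a box. We iterate that box until most of its sides are long. We then steer nearly all coordinates towards zero at the same step, approaching from the sides prescribed by one row of $B$. One step later they are near $\pm a$, and their combined cross term forces an irreversible wrong sign in that row. The proof is in Appendix D.

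## 4 Gaussian Hessians

**Corollary 4.1 (random-start transition).** *For the ensemble (2) and fixed $1/2<\beta<1$, each statement below holds with probability tending to one over $H$.*

*(i) For fixed $\tau<\tau_c(\beta)$, a fraction at least $1-e^{-cn}$ of the starts converge.*

*(ii) For fixed $\tau_0>\tau_+(\beta)$, almost every start fails whenever $\tau\ge\tau_0$ and $\sigma\le\sigma_0$. Here $\sigma_0>0$ depends only on $\beta$ and $\tau_0$.*

*(iii) For every fixed $\tau$, a fraction at least $1-e^{-cn}$ of the starts retain $x^*$ for $e^{cn}$ steps.*

*Proof.* We have $\|W\|_2/\sqrt n\to2$ in probability [13]. Gaussian concentration and a union bound give $\max_i|W_{ii}|\le n^{1/4}$ and $\sum_{j\ne i}|W_{ij}|=(1+o(1))n\sqrt{2/\pi}$ uniformly in $i$.

For $\sigma\le1/4$ it follows that $H$ is positive definite, $\theta$ and $\underline\theta$ equal $(1+o(1))\tau$, and $\delta\le4\sigma\le6\underline\theta/\sqrt n$. Apply Theorems 3.2, 3.4 and 3.1. ∎

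The same conclusions hold for $H=I+\tau A/n$, where $A$ is a symmetric Hadamard matrix with its diagonal set to zero. Randomness of the Hessian is therefore not needed.

## 5 Discussion and conclusions

For Gaussian Hessians with small $\sigma$, a random start does not change the scale $\sigma\asymp n^{-1/2}$ at which exact convergence is lost. It changes the constant, and beyond the new threshold it postpones failure by exponentially many steps. Three questions remain.

*Larger contractions.* For $\beta\ge1/\sqrt2$, an uncoupled coordinate eventually alternates between a central and an outer region. Coordinates of opposite parity cannot then be brought to zero together by our argument. We do not know whether $\tau_+=\tau_c$ is still possible.

*The lifetime.* Theorem 3.1 bounds the failure time from below, while Theorem 2.1 gives an exponential tail with an unspecified rate. The growth rate of the lifetime in $n$ is undetermined.

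*Other couplings.* The threshold results use (6) and do not cover sparse Hessians. Theorem 3.4 also leaves out Gaussian Hessians with $\sigma>\sigma_0$.

## Appendix A The dichotomy

### Proof of Theorem 2.1

Fix an open cube $\Omega\supset GQ$. For a word $\omega=(s_0,\dots,s_{k-1})$, let the *cell* $C_\omega$ consist of those $g_0$ that produce these signs without ties and satisfy $g_0,\dots,g_k\in\Omega$. By (4), it is an open box. Its image $R_\omega\subset\Omega$ at time $k$ is homothetic to it with ratio $\beta^{-k}$.

Let $N_k$ be the number of nonempty cells of length $k$, and let $m_k$ be their total volume. Then $N_{k+l}\le N_kN_l$ and $m_k\downarrow m_\infty:=\operatorname{vol}(GS)$.

*Counting cells.* Choose $q$ with $\beta^q\le1/4$. Let $E$ be the finite set of endpoints of sides of cells of length $q$, and let $d$ be its smallest gap. Choose $\lambda>0$ with $(1+\lambda/d)^n\le7/6$. For a nonempty box $R$ with sides $A_j$, put $\Psi(R)=\prod_j(|A_j|+\lambda)$.

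The set $E$ cuts each side $A_j$ of $R_\omega$ into at most $2+|A_j|/d$ pieces. The boxes $R_\omega\cap C_{\omega'}$ with $|\omega'|=q$ are disjoint and, up to boundaries, are unions of products of these pieces. Their images are the boxes $R_{\omega\omega'}$. Therefore
$$
\beta^{nq}\sum_{\omega'}\Psi(R_{\omega\omega'})
\le\prod_j\Bigl(|A_j|+\bigl(2+|A_j|/d\bigr)\tfrac\lambda4\Bigr)
\le\tfrac76\prod_j\bigl(|A_j|+\tfrac\lambda2\bigr).
$$
If some $|A_j|\le\lambda$, the right side is at most $\frac78\Psi(R_\omega)$. Otherwise it is at most $2^n\operatorname{vol}R_\omega$. Thus $Z_k=\beta^{nk}\sum_{|\omega|=k}\Psi(R_\omega)$ satisfies
$$
Z_{k+q}\le\tfrac78Z_k+2^nm_k,\qquad Z_k\ge\lambda^n\beta^{nk}N_k .
$$

*The case $m_\infty=0$.* Now $Z_k\to0$, so $\beta^{nk}N_k<1$ for some $k\ge1$. By submultiplicativity, $\beta^{nk}N_k$ decays exponentially. The cells have diameter $O(\beta^k)$ and cover the images under $G$ of all regular starts surviving $k$ steps. This gives (b).

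*The case $m_\infty>0$.* The sequence $Z_k$ is bounded, so $\beta^{nk}N_k\le D$ for some $D$. Boxes $R_\omega$ of volume less than $m_\infty/(2D)$ contribute at most $m_\infty/2$ to $m_k=\beta^{nk}\sum\operatorname{vol}R_\omega$. On the other hand,
$$
\beta^{nk}\sum_{|\omega|=k}\operatorname{vol}(R_\omega\setminus GS)=m_k-m_\infty\to0 .
$$
Hence $\Omega$ contains boxes of volume bounded below in which the density of $GS$ tends to one. A subsequence converges to a nondegenerate open box $R$ with $\operatorname{vol}(R\setminus GS)=0$.

A regular point of $R$ shares any fixed number of signs with all sufficiently close points. Since $Q$ is closed, its orbit $(v_k)$ stays in $Q$. This gives (a). ∎

## Appendix B The scalar map and its perturbations

Set $\operatorname{sgn}0=1$ and $Tx=(x-h\operatorname{sgn}x)/\beta$ on $[-1,1]$. On vectors, $T$ acts coordinatewise. The map is odd away from zero, and $|Tx|=\widehat T|x|$ for the tent map $\widehat Tu=|u-h|/\beta$.

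**Lemma B.1 (scalar orbits).** *Let $A\subset[-1,1]$ be a nonempty open interval.*

*(i) We have $\bigl|\int_AT^mx\,dx\bigr|\le\beta^m/2$.*

*(ii) If $T^t0=0$ with $t\ge1$, then $\beta^t<1/2$.*

*(iii) The points whose orbits hit zero form a countable dense set.*

*(iv) Let $\beta<1/\sqrt2$. Suppose that $y=0$, or that $y\in(0,a)$ is not on the $\widehat T$-orbit of zero. For every large $m$ there is $x\in A$ with $|T^mx|=y$ and $T^tx\ne0$ for $t<m$.*

*Proof.* (i) The function $(T^mx)^2=(\widehat T^m|x|)^2$ is continuous and takes values in $[0,1]$. Its piecewise derivative is $2\beta^{-m}T^mx$. Integrate over $A$.

(ii) Necessarily $t\ge2$, which settles the case $\beta^2<1/2$. Otherwise put $p=h/(1+\beta)$. Then $\widehat T[0,p]=[p,a]$, and
$$
\widehat T^2(pu)=p\,\frac{|u-(1-\beta^2)|}{\beta^2}\in[0,p]\qquad(0\le u\le1).
$$
So $t$ is even, and $t/2$ is a return time of zero for the parameter $\beta^2$. Induction on $t$ finishes the proof.

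(iii) Each point has at most two preimages. If no orbit from $A$ hit zero, every $T^m$ would be affine on $A$ with slope $\beta^{-m}$, which is impossible.

(iv) The tent map multiplies the length of an interval by $1/\beta$ if the interval avoids $h$, and by at least $1/(2\beta)$ otherwise. Since $2\beta^2<1$, two consecutive images of $\{|x|:x\in A\}$ must contain $h$. The second then contains $[0,h]$, and all later images contain $[0,a]$. This proves the claim for $y\ne0$, because an orbit reaching such a $y$ cannot have passed through zero.

For $y=0$, define $z_0=0$ and $z_{q+1}=h-\beta z_q$. The points $z_q$ with $q\ge1$ are distinct, lie in $(0,h]$, and satisfy $\widehat Tz_q=z_{q-1}$. If they all lay on the orbit of zero, that orbit would be both periodic and infinite. Apply the previous case to one that does not, and iterate $q$ more times. ∎

**Lemma B.2 (shadowing).** *Let $m\ge1$ and $|T^tx|\ge\rho>0$ for $t<m$. If*
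$$
|g_{0,j}-x|\le\rho\beta^m/4\quad\text{and}\quad|(Bv_t)_j|\le\rho\beta^m/4\quad(t<m),
$$
*then $|v_{t,j}-T^tx|\le\rho/2$ for $t\le m$.*

*Proof.* While the earlier signs agree, $v_{t,j}-T^tx=\beta^{-t}(v_{0,j}-x)$, which has modulus at most $\rho/2$. For $t<m$ this gives $|g_{t,j}-T^tx|<\rho$, so the signs also agree at time $t$. ∎

We use the following consequence along sequences with $\delta\to0$. Fix $m$ and a finite set $X$ of points whose orbits avoid zero before time $m$. Suppose that $v_0,\dots,v_m\in Q$. Let $x\in Q$ satisfy $x_j\in X$ and $g_{0,j}-x_j=o(1)$, uniformly outside a set of $o(n)$ indices. Lemma B.2 with arbitrarily small $\rho$, together with (6), gives $\|v_t-T^tx\|_2=o(\sqrt n)$. Hence
$$
\|Bv_t-BT^tx\|_\infty=o(\delta\sqrt n)\qquad(t\le m). \tag{7}
$$

Now follow an open box of values of $g$, keeping one orthant piece at each step. Denote its sides at time $k$ by $A_{k,j}$, and say that a side is *cut* if it contains zero. From here on, $r$ is the least integer with $\beta^r<1/2$.

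**Lemma B.3 (rare cuts).** *There are $\ell_0,\eta_0\in(0,1)$, depending only on $\beta$, with the following property. If $|A_{k,j}|\le\ell_0$ and $|(Bs_t)_j|\le\eta_0$ for $k\le t<k+r$, then side $j$ is cut at most once at these times.*

*Proof.* By Lemma B.1(ii), we may choose the constants so that $\beta^{-r}(\ell_0+\eta_0)<\min_{1\le u<r}|T^u0|$.

After the first cut, compare the side with the orbit $\pm T^u0$ corresponding to the piece kept. While their signs agree, the largest distance $D_u$ between them satisfies $D_{u+1}+\eta_0\le(D_u+\eta_0)/\beta$. It is thus at most $\beta^{-r}(\ell_0+\eta_0)$ for the rest of the block. So the signs continue to agree, and the side avoids zero. ∎

## Appendix C Delay and convergence

### Proof of Theorem 3.1

We may assume $\eta\le\min\{2\beta-1,h\eta_0/2\}$ and $C\ge1$. Let $\kappa$ be the first $k$ with $\|Bv_k\|_\infty>\eta$, and put $\mathcal E_k=\{v_0\in Q,\ \kappa=k\}$. On $\mathcal E_k$, (5) gives $v_0,\dots,v_k\in Q$. Fix $\varepsilon=\eta^2/(64C^2)$.

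Let $\mathbb P'$ be the law under which $g_0$ is uniform on $(1+\xi)Q$, where $0<\xi\le\eta$. We first show, for large $n$, that
$$
\mathbb P'(\mathcal E_k)\le e^{-c'n}\qquad(k\ge1), \tag{8}
$$
with $c'>0$ independent of $k$ and $\xi$. Given $\mathcal F_k=\sigma(s_0,\dots,s_{k-1})$, the vector $g_k$ is uniform on a box $\prod_jA_{k,j}$.

*Step 1: few sides are short.* Let $\nu_{t,j}=2$ if side $j$ is cut at time $t$, and $\nu_{t,j}=1$ otherwise. Each piece is selected with probability proportional to its length. Given $\mathcal F_t$, the variables
$$
Y_{t,j}=\frac{|A_{t,j}|}{\nu_{t,j}\,\beta\,|A_{t+1,j}|}
$$
are therefore independent with mean one.

Define the $\mathcal F_k$-measurable event $\mathcal Q_k=\{\|Bs_t\|_\infty\le\eta_0\text{ for all }t<k\}$. It contains $\{\kappa>k\}$, because $hs_t=v_t-\beta v_{t+1}$. Put $\gamma=2\beta^r<1$ and $L=2^r/\ell_0$. On $\mathcal Q_{k+r}$, Lemma B.3 gives
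$$
\frac1{|A_{k+r,j}|}\le\Bigl(\frac{\gamma}{|A_{k,j}|}+L\Bigr)\prod_{t=k}^{k+r-1}Y_{t,j}.
$$
With $D=L/(1-\gamma)$, it follows that
$$
\mathbb E'\Bigl[\mathbf 1_{\mathcal Q_k}\prod_{j\in J}|A_{k,j}|^{-1}\Bigr]\le D^{|J|}
$$
for every index set $J$ and every multiple $k$ of $r$. Indeed, this holds at $k=0$. For the induction step, take conditional expectations, expand the product over subsets of $J$, and use $\gamma D+L=D$.

Choose $\ell\in(0,1)$ with $2(D\ell)^\varepsilon\le e^{-1}$, and call a side *short* if its length is less than $\ell$. By Markov's inequality and a union bound, the probability that $\mathcal Q_k$ holds with at least $\varepsilon n$ short sides is at most $2^n(D\ell)^{\varepsilon n}\le e^{-n}$.

*Step 2: the cross terms cancel.* Choose $m\ge1$ with $C\beta^m/(2\ell)\le\eta/4$. Let $k'$ be the largest multiple of $r$ not exceeding $\max\{k-m,0\}$, and put $t=k-k'$. Then $1\le t\le m+r$, and either $t\ge m$ or $k'=0$.

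Condition on $\mathcal F_{k'}$ and write $x=g_{k'}$. Set $y_j=T^tx_j$ if side $j$ is not short and $|x_j|\le1$, and set $y_j=0$ otherwise. The $y_j$ are independent. Their means have modulus at most $\beta^m/(2\ell)$, by Lemma B.1(i) when $t\ge m$ and by symmetry when $k'=0$.

Each row of $B$ has absolute sum at most $C$ and Euclidean norm at most $C/\sqrt n$. Hoeffding's inequality gives
$$
\mathbb P'(\|By\|_\infty>\eta/2)\le2n\exp\bigl(-\eta^2n/(32C^2)\bigr).
$$

Choose $0<\rho\le\sqrt\varepsilon$ with $2^{m+r+1}\rho\le\varepsilon\ell$. Call an index with a non-short side *fragile* if $1<|x_j|\le1+\rho$, or if $|x_j|\le1$ and $|T^ux_j|<\rho$ for some $u<t$. These events are independent, each with probability at most $\varepsilon$. Outside an event of probability $e^{-2\varepsilon^2n}$, at most $2\varepsilon n$ indices are fragile.

Suppose that $\mathcal E_k$ occurs and none of the three exceptional events does. By (6), only $O(1)$ indices have $|x_j|>1+\rho$. By (6) and Lemma B.2, all but $3\varepsilon n+O(1)$ indices then satisfy $|v_{k,j}-y_j|\le\rho$. Thus $\|v_k-y\|_2^2\le16\varepsilon n$ for large $n$, and
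$$
\|Bv_k\|_\infty\le\eta/2+4C\sqrt\varepsilon=\eta .
$$
This contradicts $\kappa=k$ and proves (8).

*Step 3: the original law.* For uniform $v_0\in Q$, Hoeffding's inequality bounds the probability of $\|Bv_0\|_\infty>\xi$ by $2ne^{-\xi^2n/(2C^2)}$. Outside this event, $\kappa\ge1$ and $g_0\in(1+\xi)Q$. There the density of $g_0$ relative to $\mathbb P'$ is at most $(1+\xi)^n(1-\delta)^{-n}\le e^{2\xi n}$ for large $n$. Hence
$$
\mathbb P(\kappa\le K)\le2ne^{-\xi^2n/(2C^2)}+Ke^{(2\xi-c')n}.
$$
Take $\xi=\min\{\eta,c'/4\}$ and $K=e^{cn}$ with $c$ small. ∎

### Proof of Theorem 3.2

Choose $\zeta\in(\tau a,2\beta-1)$. Then choose $\eta,\varepsilon>0$ with
$$
a+2\eta<1,\qquad\tau(a+2\eta)+C\sqrt{2\varepsilon}\le\zeta .
$$
Take $\rho<1$ with $\rho\ge\max\{(h+\zeta)/\beta,\ 1-\varepsilon/2\}$, and take $m$ with $\beta^m\le1-\rho$.

By Hoeffding's inequality and Theorem 3.1, two conditions hold outside an exponentially unlikely event. At most $\varepsilon n$ coordinates start outside $[-\rho,\rho]$, and $\|Bv_t\|_\infty\le\zeta$ for $t<m$. We show that the latter bound then persists forever.

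Assume it for all $t<k$, where $k\ge m$. By (5), $v_0,\dots,v_k\in Q$, and coordinates starting in $[-\rho,\rho]$ stay there. If such a coordinate has $|(Bv_t)_j|\le\eta$ for $k-m\le t<k$, then at these times
$$
1-|v_{t+1,j}|\ge\min\{(1-|v_{t,j}|)/\beta,\ 1-a-2\eta\}.
$$
Consequently $|v_{k,j}|\le a+2\eta$. By (6), this covers all but $\varepsilon n+mC^2/\eta^2\le2\varepsilon n$ indices. Therefore
$$
\|Bv_k\|_\infty\le\tau(a+2\eta)+C\sqrt{2\varepsilon}\le\zeta,
$$
which closes the induction. ∎

### Proof of Proposition 3.3

If $v_0\in aQ$, the preceding induction also works for $k<m$. Indeed, a coordinate whose cross terms have all been at most $\eta$ in modulus remains in $[-a-2\eta,a+2\eta]$. This proves the first statement.

For the second, let row $i$ have absolute sum $\theta$, and put $p=h/(1+\beta)$. Choose $b\in(p,a)$ and $u$ with $2\beta-1<u<\tau b$. For a large even $m$, set
$$
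y_t=(-1)^tp+\beta^{m-t}(b-p),\qquad x_t=-(-1)^tp+\beta^{m-t}(u+p).
$$
Then $y_0,\dots,y_m$ is a $T$-orbit with strictly alternating signs, and $|x_0|,|y_0|<a$. Start at $v_{0,i}=x_0$ and $v_{0,j}=-y_0\operatorname{sgn}B_{ij}$ for $j\ne i$. If the run converged, (7) would give $(Bv_t)_i=-\theta y_t+o(1)$ for $t\le m$.

For odd $t$, we have $x_t-\theta y_t\ge x_t>0$. For even $t$, we have $x_t-\theta y_t\le x_t-\tau y_t<0$, because the last expression is a convex combination of $u-\tau b$ and $-(1+\tau)p$. By induction, $v_{t,i}=x_t$ and $s_{t,i}=-(-1)^t$ for $t\le m$. Hence $v_{m+1,i}=(u+h)/\beta>1$, a contradiction. ∎

## Appendix D Almost-everywhere failure

### Proof of Theorem 3.4

By Theorem 2.1, it suffices to rule out a sequence of matrices with
$$
\delta\to0,\qquad\underline\theta\ge\tau,\qquad\delta\sqrt n\le\Gamma\underline\theta,\qquad\operatorname{vol}S>0 .
$$
Along such a sequence $n\to\infty$, since $\tau\le\delta\sqrt n$. Call an open box of values of $g$ *safe* if all its regular points lie in $GS$. A safe box exists by Theorem 2.1, and the image of any orthant piece of a safe box is safe.

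*Step 1: a safe box with long sides.* Iterate a safe box, always keeping the longer piece of each cut side. At the beginning of each block of $r$ steps, put
$$
d_j=\bigl[\log(2^{-r}\ell_0/|A_j|)\bigr]_+,\qquad\chi=\log(\beta^{-r}/2)>0 .
$$
If $|(Bs_t)_j|\le\eta_0$ throughout the block, the next value of $d_j$ is at most $[d_j-\chi]_+$. This follows from Lemma B.3 when $|A_j|\le\ell_0$, and otherwise the new length is at least $2^{-r}\ell_0$.

By (6), there are $o(n)$ other indices, and each of their values $d_j$ increases by at most $r\log2$. Thus the change in $\sum_jd_j$ over a block is at most
$$
-\chi\,\#\{j:d_j\ge\chi\}+o(n),
$$
uniformly over blocks. The sum is nonnegative, so at some time only $o(n)$ indices have $d_j\ge\chi$. At that time we have a safe box $R=\prod_jA_j$ with all but $o(n)$ sides longer than $3\ell:=2^{-r}\ell_0e^{-\chi}$.

The closure of $R$ lies in $GQ$. Write its vertex with the largest coordinate moduli as $v+Bv$, with $v\in Q$. By (6), only $o(n)$ sides leave $[-1-\ell,1+\ell]$. So the sides indexed by a set $J_0$ of size $n-o(n)$ meet $[-1,1]$ in length at least $\ell$.

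Fix a finite family $\mathcal A$ of open subintervals of $[-1,1]$ such that every subinterval of length $\ell$ contains one of them. For $j\in J_0$, choose $A(j)\in\mathcal A$ inside $A_j$. Both $\ell$ and $\mathcal A$ depend only on $\beta$.

*Step 2: large defects, for every $\beta$.* By Lemma B.1(iii), each $A\in\mathcal A$ contains a point $x_A$ whose orbit first hits zero at some time $q_A$. It also contains a point $x_A'$ whose orbit never does.

Fix a small $z>0$ whose orbit avoids zero, such that the points $x_A^\pm=x_A\pm\beta^{q_A}z$ lie in $A$ and have the same first $q_A$ signs as $x_A$, without ties. Then $T^tx_A^\pm=\pm T^{t-q_A}z$ for $t\ge q_A$. Let $\bar q=\max_Aq_A$, choose $m>\bar q$ with $\ell2^{-\bar q-2}\beta^{-m}>2$, and put
$$
\alpha=\frac1{2|\mathcal A|},\qquad\mu=\min_{t\le m}|T^tz|,\qquad\tau_1=\frac4{\alpha\mu}.
$$
These constants depend only on $\beta$. We show that $\underline\theta\ge\tau_1$ is impossible far along the sequence.

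Some $A\in\mathcal A$ equals $A(j)$ on a set $J\subset J_0$ of size at least $\alpha n$. The numbers $\lambda_i=\sum_{j\in J}|B_{ij}|$ are at most $\Gamma\underline\theta$, and the column sums show that their average is at least $\alpha\underline\theta$. Hence $\lambda_i\ge\alpha\underline\theta/2$ for at least $\alpha n/(2\Gamma)$ indices.

Let $\bar y_t$ have coordinates $T^tx'_{A(j)}$ on $J_0\setminus J$ and zero elsewhere. By (6), all but $o(n)$ indices satisfy $|(B\bar y_t)_i|\le n^{-1/4}\underline\theta$ for every $t\le m$. Choose $i\in J_0$ with this property and with $\lambda_i\ge\alpha\underline\theta/2$.

Set $x_j=x_A^{\operatorname{sgn}B_{ij}}$ on $J$, $x_j=x'_{A(j)}$ on $J_0\setminus J$, and $x_j=0$ elsewhere. Take any regular $g_0\in R$ within $1/n$ of $x$ on $J_0\setminus\{i\}$. By (7),
$$
(Bv_t)_i=\lambda_iT^{t-q_A}z+o(\underline\theta)\qquad(q_A\le t\le m).
$$
If $\underline\theta\ge\tau_1$, this has modulus greater than one. So $s_{t,i}=\operatorname{sgn}T^{t-q_A}z$ at these times, whatever the value of $g_{0,i}$.

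Take $2^{\bar q}+1$ such starts whose $i$-th coordinates are spaced by $\ell2^{-\bar q-1}$ and whose other coordinates agree. Arbitrarily small perturbations make them regular. Two of them share the first $\bar q$ signs in coordinate $i$, and hence the first $m$.

Since $(G^{-1})_{ii}=1+o(1)$, their values $v_{0,i}$ differ by at least $\ell2^{-\bar q-2}$. By (4), their values $v_{m,i}$ differ by more than $2$. They cannot both lie in $[-1,1]$, which contradicts safety.

For $\beta\ge1/\sqrt2$, this proves the theorem with $\tau_+=\tau_1$.

*Step 3: the exact threshold.* Let $\beta<1/\sqrt2$ and $\tau>\tau_c$. By Step 2, we may assume $\delta\le C/\sqrt n$ with $C=\Gamma\tau_1$.

The two assumptions say that $2\beta-1<\min\{a,\tau a\}$. Choose $u$ strictly between these numbers so that $y=h-\beta u\in(0,a)$ is not on the $\widehat T$-orbit of zero. Lemma B.1(iv) provides one integer $m$ and, for each $A\in\mathcal A$, points $x_A^0,x_A^1\in A$ with
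$$
T^mx_A^0=0,\qquad|T^mx_A^1|=y,
$$
and with no earlier zero. Fix $\rho>0$ smaller than $y$ and than the moduli of all these earlier iterates, such that
$$
u-\rho>2\beta-1,\qquad u+\rho<\tau a .
$$

Choose $V\subset J_0$ with $|V|=\lceil\sqrt n\rceil$. Set $\bar x_j=x^1_{A(j)}$ on $V$, $\bar x_j=x^0_{A(j)}$ on $J_0\setminus V$, and $\bar x_j=0$ elsewhere. Since $\|BT^t\bar x\|_2\le C$, some $i\in V$ has $(BT^t\bar x)_i=o(1)$ for all $t\le m$. Put $\varsigma=\operatorname{sgn}T^m\bar x_i$, so that $T^{m+1}\bar x_i=-\varsigma u$.

Now perturb the coordinates that are heading for zero:
$$
x_j=\bar x_j-\varsigma\varepsilon\beta^m\operatorname{sgn}B_{ij}\quad(j\in J_0\setminus V),\qquad x_j=\bar x_j\quad\text{otherwise}.
$$
Fix $\varepsilon\in(0,\rho)$ so small that $x_j\in A(j)$ on $J_0$ and $C\varepsilon<\rho\beta^{m+1}/4$. Then $\|T^tx-T^t\bar x\|_\infty\le\varepsilon$ for $t\le m$, whereas
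$$
T^{m+1}x_j=\varsigma(a-\varepsilon/\beta)\operatorname{sgn}B_{ij}\qquad(j\in J_0\setminus V).
$$
Take a regular $g_0\in R$ within $1/n$ of $x$ on $J_0$. The $o(n)$ indices outside $J_0\setminus V$ carry only $o(1)$ of the absolute sum of row $i$. Thus (7), with horizon $m+1$, yields
$$
|(Bv_t)_i|\le C\varepsilon+o(1)\quad(t\le m),\qquad
\varsigma(Bv_{m+1})_i\ge\tau a-2C\varepsilon-o(1).
$$
The first estimate and Lemma B.2 give $|v_{m+1,i}+\varsigma u|\le\rho/2$. The second then gives
$$
\varsigma g_{m+1,i}\ge\tau a-u-\rho-o(1)>0 .
$$
So $s_{m+1,i}=\varsigma$, and
$$
-\varsigma v_{m+2,i}\ge\frac{u-\rho/2+h}{\beta}>1 .
$$
A regular point of the safe box $R$ has lost the minimiser. This contradiction proves the theorem with $\tau_+=\tau_c$. ∎
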